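# A Kosterlitz–Thouless Transition in the Privacy of Planar Point Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to synthesize a spatial point pattern is to displace every point independently and discard the labels. We study how the differential privacy (DP) of this release depends on the radius $\alpha$ of the $\alpha$-neighborhood. Let $h$ be the displacement scale and $m$ the number of points per $h\times h$ cell. For a planar Poisson pattern with Gaussian displacements, we prove that there is a phase transition. If $m<1/(8\pi)$, the privacy budget grows linearly in $\alpha$. If $m$ exceeds an absolute constant, it grows only like $\log(\alpha/h)/m$. The upper bound holds for every crowded pattern and a broad class of displacement laws. It covers all radii, does not depend on the size of the dataset, and has the optimal order in $\alpha$, $m$ and $\delta$. It also yields a synthesizer that is private for every input.

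## 1. Introduction

The locations of patients, households or crimes can identify the people involved. Differential privacy (Dwork, 2006) limits this risk by requiring that a release change little when one record changes. For a point pattern, changing a record means moving a point, and a guarantee must say how far the point may move.

Kim and Lim (2025) study point synthesizers under the $\alpha$-neighborhood of Fang and Chang (2014), which protects moves of length at most $\alpha$. For $n$ points in a window of side $B$, their sufficient condition for the Gaussian kernel synthesizer requires a bandwidth with $h^2\gtrsim n\alpha B/\epsilon$. At the bandwidth they consider, this gives $\alpha=O(n^{-7/5})$, far below the spacing of the points. This raises the question of what a large neighborhood really costs, and how much the surrounding points reduce that cost.

We answer it for random displacement, or geomasking, a standard way of releasing confidential locations (Armstrong et al., 1999). Its usual formal analysis treats each point alone (Andrés et al., 2013) and gives a budget at least linear in $\alpha$. Discarding labels is known to amplify privacy (Balle et al., 2019; Feldman et al., 2021). However, these bounds use a component shared by the output laws of all inputs, which is negligible when $h\ll B$. The asymptotic results of Takagi and Liew (2026) keep the randomizer fixed as $n$ grows. The bound of Han and Niles-Weed (2024) for permutation mixtures is exponential in a capacity that here has order $(B/h)^2$. The difficulty is that displacement conserves the number of points, so a long move can be hidden only by reassigning labels along a chain that joins its two ends.

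The closest results concern randomly perturbed lattices. In dimension three or more, Peres and Sly (2014) proved that the deletion of a point cannot be detected with certainty once the Gaussian noise exceeds a critical level. In the plane it can always be detected (Holroyd and Soo, 2013), so that transition is absent.

We show that the plane has a transition of a different kind. In a sparse pattern, the cost of a move is proportional to its length. Above a constant density, it is proportional to the logarithm of its length, even if the adversary knows every other point. Correspondingly, the overlap of the two output laws changes from exponential to polynomial decay, which is the signature of a Kosterlitz–Thouless transition (Kosterlitz and Thouless, 1973). The main work is the logarithmic upper bound at a fixed density and arbitrary distance, where the crowd has gaps of every size.

Our proof writes the fluctuation of the cell counts as a rounded real-valued flow. It extracts random circulations from this flow at all scales. These act as a dither (Schuchman, 1964) and allow one indivisible point to be carried by a diffuse current of logarithmic energy. The multiscale viewpoint comes from Fröhlich and Spencer (1981), and from the work of Garban and Sepúlveda (2020) on the Gaussian free field observed modulo one. The sorting of defects into islands follows Gács (2001). We use no theorem from these three papers. Betz (2014) gave numerical evidence of a similar transition for random permutations of a planar lattice.

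## 2. Preliminaries

### 2.1. Differential privacy

For probability measures $P$ and $P'$, write $P\approx_{\epsilon,\delta}P'$ if every event $E$ satisfies
$$P(E)\le e^\epsilon P'(E)+\delta\quad\text{and}\quad P'(E)\le e^\epsilon P(E)+\delta .$$
This relation is preserved by post-processing, that is, by applying the same randomized map to both sides.

**Definition 2.1** (Fang and Chang, 2014; Kim and Lim, 2025). Two point patterns are *$\alpha$-neighbors* if one arises from the other by moving a single point by at most $\alpha$. A synthesizer is *$(\epsilon,\delta)$-DP under the $\alpha$-neighborhood* if its output laws satisfy $\approx_{\epsilon,\delta}$ for every such pair.

### 2.2. Spatial point process

Fix $h>0$. The domain $S$ is either $\mathbb R^2$ or a square $[0,B]^2$ with $B/h$ an integer. We divide it into square *cells* of side $h$. A point pattern is an unlabelled collection of points, regarded as a counting measure.

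We use two identities for a Poisson process with intensity measure $\mu$ (Last and Penrose, 2017). Campbell's formula states that $\log \mathrm E\exp\sum_z F(z)=\int(e^F-1)\,d\mu$. Mecke's formula states that the expected sum of a nonnegative function over $n$-tuples of distinct points equals its integral against $\mu^{\otimes n}$.

## 3. Methodology

This section defines the synthesizer and states the results. The proofs are in Appendices A–D.

### 3.1. Displacement point synthesizers

**Definition 3.1.** Let $K>1$. A *mask* is a measurable family $(p_x)_{x\in S}$ of probability densities on $S$ such that
$$p_x(s)\ge \frac1{Kh^2}\ \text{ if }|s-x|\le 3h,\qquad p_x(s)\le \frac K{h^2}e^{-|s-x|/(Kh)}\ \text{ for all }s. \tag{1}$$
The *displacement synthesizer* $\mathcal M_{\rm Disp}$ replaces each point $x$ by an independent draw from $p_x$ and releases the unlabelled result.

Examples with an absolute $K$ are $\mathbf N(x,h^2I)$, the planar Laplace law of scale $h$, and the uniform law on a disc of radius $3h$, each conditioned on $S$. With the Gaussian mask, the mean intensity of the output is the edge-corrected kernel estimate used by Kim and Lim. Their synthesizer gives each point a Poisson number of offspring, while $\mathcal M_{\rm Disp}$ gives it exactly one.

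We call the point that moves the *target*, and the remaining pattern $D_0$ the *background*.

**Definition 3.2.** A possibly random background is an *$m$-crowd* if its cell counts are independent and each is smaller than $m$ with probability at most $e^{-m/4}$.

Every fixed pattern with at least $m$ points per cell is an $m$-crowd. A Poisson process with intensity at least $2m/h^2$ is also an $m$-crowd.

**Definition 3.3.** Let $P_x$ be the joint law of $D_0$ and $\mathcal M_{\rm Disp}(D_0\cup\{x\})$. The *privacy cost* is
$$\epsilon^*(\alpha,\delta)=\inf\{\epsilon\ge0:\ P_x\approx_{\epsilon,\delta}P_{x'}\text{ whenever }|x-x'|\le\alpha\}.$$

The adversary thus knows the true background. When $D_0$ is random, the slack $\delta$ is averaged over $D_0$.

### 3.2. Privacy in a crowd

Put
$$\rho=\frac{\log(2+\alpha/h)}{m}.$$
For $\alpha\ge h$, this is the order of the effective resistance across a distance $\alpha/h$ in a square grid with conductances $m$.

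**Theorem 3.4.** *There are $c,C>0$, depending only on $K$, such that the following holds. For every $m$-crowd, every $\alpha>0$ and every $\delta\in[e^{-cm},1/2]$,*
$$\epsilon^*(\alpha,\delta)\le C\Big(\rho+\sqrt{\rho\log(1/\delta)}\Big).$$

Neither $B$ nor the number of points enters the bound, and $\rho$ need not be small. An exponential lower limit on $\delta$ is necessary in this generality. For the disc mask and a Poisson background, the target has no other point within $6h$ with probability $e^{-\Theta(m)}$, and it is then exposed.

### 3.3. The phase transition

**Theorem 3.5.** *Let $S=\mathbb R^2$ and $p_x=\mathbf N(x,h^2I)$. Let $D_0$ be a Poisson process of intensity $\lambda>0$, and put $m=\lambda h^2$.*

*(i) If $m<1/(8\pi)$ and $0<\delta\le1/2$, then $\epsilon^*(\alpha,\delta)=\Theta(\alpha/h)$ as $\alpha/h\to\infty$, with constants depending on $m$ and $\delta$.*

*(ii) There are absolute constants $c,C,m_0,\alpha_0>0$ with the following property. Let $m\ge m_0$, $\alpha\ge\alpha_0h$ and $e^{-cm}\le\delta\le1/2$. If $\delta\le m^{-2}$ or $\rho\ge2\log m$, then*
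$$C^{-1}\Big(\rho+\sqrt{\rho\log(1/\delta)}\Big)\le\epsilon^*(\alpha,\delta)\le C\Big(\rho+\sqrt{\rho\log(1/\delta)}\Big).$$
*In particular, $\epsilon^*(\alpha,\delta)=\Theta(m^{-1}\log(\alpha/h))$ as $\alpha/h\to\infty$.*

Adding independent background points is post-processing, so $\epsilon^*$ is nonincreasing in $m$. The theorem therefore gives a nontrivial critical density:
$$m_c=\inf\{m:\epsilon^*(\alpha,1/2)=O(\log(\alpha/h))\}\in[1/(8\pi),\infty).$$

**Remark 3.6.** Let $|x-x'|=\alpha\ge\alpha_0h$, and consider the overlap $1-\mathrm{TV}(P_x,P_{x'})$. In case (i), it decays exponentially in $\alpha/h$. For $m\ge m_0$, it lies between $c(\alpha/h)^{-C/m}$ and $2(\alpha/h)^{-c/m}$. The upper bounds are proved in Appendix C. The lower bound holds because $\approx_{\epsilon,1/2}$ forces an overlap of at least $e^{-\epsilon}/2$.

### 3.4. A synthesizer that is private for every input

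Crowdedness can be checked privately by the propose-test-release method of Dwork and Lei (2009). Let $S$ be a square, and let $m(D)$ be the smallest cell count of $D$. Define $\mathcal M_{\rm Test}(D)$ to be $\mathcal M_{\rm Disp}(D)$ if
$$m(D)+\mathrm{Lap}(2/\epsilon)\ge m+1+(2/\epsilon)\log(1/\delta),$$
and to be $|D|$ independent uniform points otherwise.

**Corollary 3.7.** *Let $\epsilon>0$, $0<\delta\le1/2$ and $L=\log(2+\alpha/h)$. There is $C=C(K)$ such that $\mathcal M_{\rm Test}$ is $(\epsilon,\delta)$-DP under the $\alpha$-neighborhood whenever*
$$m\ge C\max\Big\{\log\frac1\delta,\ \frac L\epsilon,\ \frac{L}{\epsilon^2}\log\frac1\delta\Big\}.$$

For example, take $n$ independent points with density at least a constant times $B^{-2}$, a fixed $\epsilon\le1$ and $\delta=1/n$. A scale $h$ of order $B\log n/(\epsilon\sqrt n)$ then protects moves across the whole window, which is ordinary DP. The test passes with probability tending to one.

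## 4. Conclusion

We determined the order of the cost of the $\alpha$-neighborhood for random displacement in the plane, both in sparse patterns and above a constant density. The cost is linear in $\alpha$ in the first case and logarithmic in the second. In a crowd, restricting protection to short moves therefore saves little.

Several questions remain. Our constants are large and are not meant for calibrating a release. We have not shown that linear growth persists up to $m_c$, nor have we determined $m_c$. For Gaussian masks, the range $\delta<e^{-cm}$ is not covered. It would also be useful to know which linear networks have a logarithmic phase.

## A. Lemmas

From now on we rescale so that $h=1$. Constants $c,C$ may change between lines. Let $g_k$ be the density of a sum of $k$ independent uniform variables on $[0,1]$, and let $\sigma_k=g_k'/g_k$.

**Lemma A.1.** *If $Y\sim g_k$ and $2\le q\le k/4$, then $\|\sigma_k(Y)\|_q\le C\sqrt{q/k}$.*

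*Proof.* Write $Y=\sum U_i$, $a(u)=u(1-u)$ and $A=\sum a(U_i)$. For smooth $F$, we have $F'(Y)=\sum_i(a(U_i)/A)\,\partial_iF(Y)$. Integrate by parts in each $U_i$. The boundary terms vanish because $a(0)=a(1)=0$. This gives $\sigma_k(Y)=\mathrm E[G\mid Y]$, where
$$G=\frac{\sum a'(U_i)}A-\frac{\sum a(U_i)a'(U_i)}{A^2},\qquad |G|\le\frac{|\sum a'(U_i)|+1}{A}.$$
The $a'(U_i)$ are independent, centered and bounded, so the last numerator has $L^{2q}$ norm at most $C\sqrt{qk}$. The arithmetic–geometric mean inequality and Jensen's inequality give
$$\mathrm E(k/A)^{2q}\le\big(\mathrm E\,a(U)^{-2q/k}\big)^k\le\big(\mathrm E\,a(U)^{-1/2}\big)^{4q}=\pi^{4q}.$$
Hölder's inequality completes the proof. ∎

**Lemma A.2.** *There is an absolute integer $k_0$ with the following property. Let $V$ be a finite vector of independent coordinates with density $g_{k_0}$, and let $\|v\|_2\le16$. Then $V$ has the law of $V'+\xi tv$, where $\xi\in\{0,1\}$ is a fair coin and $t$ is uniform on $[0,1]$ and independent of $(\xi,V')$.*

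*Proof.* The scores $\sigma_{k_0}(V_e)$ are independent and centered. By Lemma A.1, for large $k_0$,
$$\mathrm{TV}(V,V+v)\le\tfrac12\,\mathrm E\Big|\sum_ev_e\sigma_{k_0}(V_e)\Big|\le C\|v\|_2/\sqrt{k_0}\le\tfrac12 .$$

Assume $v\ne0$. The density of $V$ is log-concave, so its restriction $g(s)$ to a line $z+sv$ is unimodal. Write $g$ as the integral of the indicators of the intervals $\{g>y\}$, and let $l(y)$ be their lengths. Cut each interval into unit intervals and a remainder of length at most $\min(l(y),1)$. The remainders have total mass at most
$$\int_0^\infty\min(l(y),1)\,dy=\int\big(g(s)-g(s-1)\big)_+ds .$$
Integrating over the lines gives at most $\mathrm{TV}(V,V+v)\le1/2$.

Thus the law of $V$ has a component of mass exactly $1/2$ that is a mixture of uniform laws on segments $\{z+tv:0\le t\le1\}$. Let $\xi$ indicate this component. Take $V'=z$ when $\xi=1$, and $V'=V$ otherwise. ∎

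**Lemma A.3.** *Let $Y$ be a finite vector of independent coordinates with density $g_k$. Let $I$ be a vector with $\|I\|_3\le C_0$ and $\|I\|_2^2\le L$, where $L\ge1$. With constants depending only on $C_0$, if $e^{-ck}\le\delta\le1/2$, then the laws of $Y$ and $Y+I$ satisfy $\approx_{\epsilon,\delta}$ for*
$$\epsilon=C\big(L/k+\sqrt{L\log(1/\delta)/k}\big).$$

*Proof.* Write $g=g_k$ and $Z_e=\log\big(g(Y_e)/g(Y_e-I_e)\big)\in(-\infty,\infty]$. It suffices to show that $P(\sum Z_e>\epsilon)\le\delta$, since the other direction follows on replacing $I$ by $-I$. Let $\bar Z_e$ be $Z_e$ clipped to $[-1,1]$.

For $2\le q\le k/4$, Minkowski's inequality gives
$$\|e^{-Z_e/q}-1\|_q\le\|g^{1/q}(\cdot-I_e)-g^{1/q}\|_{L^q(\mathbb R)}\le|I_e|\,\|\sigma_k(Y_e)\|_q/q. \tag{2}$$
Since $q|e^{-z/q}-1|\ge\frac12\min(|z|,1)$, Lemma A.1 yields
$$\|\bar Z_e\|_q\le C_1|I_e|\sqrt{q/k}. \tag{3}$$

Next put $w=1-e^{-Z_e/2}$. Then $\bar Z_e\le2w+Cw^2$, and both $2\mathrm Ew$ and $\mathrm Ew^2$ are at most $\|\sqrt g(\cdot-I_e)-\sqrt g\|_2^2$. By (2) with $q=2$, we get $\mathrm E\bar Z_e\le CI_e^2/k$.

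Choose $c_1\le1/4$ with $C_1C_0\sqrt{c_1}\le e^{-2}$, and let $q_0=\lfloor c_1k\rfloor$. The assumption $e^{-ck}\le1/2$ forces $q_0\ge3$ when $c$ is small. By (3),
$$\sum_e\mathrm E|\bar Z_e|^{q_0}\le e^{-2q_0}\sum_e(|I_e|/C_0)^{3}\le e^{-2q_0}\le\delta/2 .$$
Hence $Z_e\le\bar Z_e$ for all $e$, except with probability $\delta/2$.

For $0\le\beta\le q_0$, expand $e^{\beta\bar Z_e}$ in powers. Use (3) for the orders $2,\dots,q_0$, and $|\bar Z_e|\le1$ for the higher orders. Since $\sum_{q\ge2}x^qq^{q/2}/q!\le e^{Cx^2}-1$ for $x\ge0$, we obtain
$$\mathrm Ee^{\beta\bar Z_e}\le\exp\big(C(\beta+\beta^2)I_e^2/k+e^\beta\,\mathrm E|\bar Z_e|^{q_0}\big).$$
The product over $e$ is at most $\exp(C(\beta+\beta^2)L/k+1)$. Take $\beta=\sqrt{k\log(1/\delta)/L}$, which is at most $q_0$ for small $c$. Markov's inequality gives $P(\sum\bar Z_e>\epsilon)\le\delta/2$. ∎

## B. Proof of Theorem 3.4

Constants here depend only on $K$. By decreasing $c$ in the theorem, we may assume that $m$ is as large as needed.

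### B.1. Hidden points

We first give the adversary more information, using a local form of the blanket decomposition of Balle et al. (2019). Put $T=\lfloor m/(32Kk_0)\rfloor$ and $k=4Tk_0$.

We need one classical fact. The integer part of a variable with density $g_k$ has the law of the number of descents of a uniform permutation of $k$ objects (Tanny, 1973). Its generating polynomial, the Eulerian polynomial, has only real roots. Hence it is the law of a sum of $k-1$ independent Bernoulli variables (see Pitman, 1997). Call their parameters $\pi_1,\dots,\pi_{k-1}$, and set $\pi_i=0$ for $i\ge k$.

Regard the cells as vertices of the square lattice, with edges oriented east and north. In each cell $u$ with at least $m$ background points, choose three disjoint ordered groups of $\lfloor m/3\rfloor$ points. Assign the first two groups to the edges leaving $u$, and ignore a group if its edge leaves $S$. Mark each chosen point independently with probability $1/K$.

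If $x$ belongs to the group of the edge $(u,v)$ and is preceded there by $i-1$ marked points, put $q_x=(1-\pi_i)\mathbf 1_u+\pi_i\mathbf 1_v$. In the third group, put $q_x=\mathbf 1_u$. By (1), $p_x\ge q_x/K$. Draw a marked point from $q_x$, and an unmarked point from $(p_x-q_x/K)/(1-1/K)$. Given the marks and positions of its predecessors, each point then has density $p_x$. This is therefore a valid simulation of $\mathcal M_{\rm Disp}$.

An edge is *open* if it has a group with at least $k-1$ marks, and *closed* otherwise. The *hidden points* are:

- the first $k-1$ marked points of each open edge;
- the marked points of the third groups;
- the target.

Let $\mathcal F$ record $D_0$, the marks, and the positions of all points that are not hidden. The *enriched release* consists of $\mathcal F$ and the unlabelled pattern of hidden points. It determines the original release, so in this appendix we let $P_x$ denote its law.

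By Chernoff's bound, an edge is closed with probability at most $e^{-cm}$. Likewise, each cell has at least $cm$ hidden points from its third group, except with probability $e^{-cm}$. Edges leaving different cells have independent states.

Let $\bar P_u$ be the law of the enriched release when the displaced target is uniform on the cell $u$. Under $\bar P_u$, given $\mathcal F$ and the hidden counts, the hidden points are independent and uniform in their cells.

**Proposition B.1.** *For $e^{-cm}\le\delta\le1/2$ and all cells $u,v$, we have $\bar P_u\approx_{\varepsilon(r),\delta}\bar P_v$, where $r=\|u-v\|_\infty$ and*
$$\varepsilon(r)=C\Big(\frac{\log(2+r)}m+\sqrt{\frac{\log(2+r)\log(1/\delta)}m}\Big).$$

We prove this in B.2–B.5 and deduce the theorem in B.6.

### B.2. Counts as rounded flows

Assume $r\ge1$. Choose a square $Q$ of $(r+1)^2$ cells of $S$ containing $u$ and $v$. Let $J_e$ be the number of hidden points of the edge $e$ that land in its head cell. Add to $\mathcal F$ the values of $J_e$ for edges outside $Q$.

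On $Q$ we may write $J_e=\lfloor W_e\rfloor$. Here $W_e=0$ on closed edges, and given $\mathcal F$ the other $W_e$ are independent with density $g_k$. Let $\partial$ denote inflow minus outflow, and let $\gamma$ be the unit flow along a path from $u$ to $v$ in $Q$. Up to the same known vector, the hidden counts are
$$\partial\lfloor W\rfloor\ \text{ under }\bar P_u,\qquad \partial\lfloor W+\gamma\rfloor\ \text{ under }\bar P_v. \tag{4}$$
It suffices to compare these two vectors jointly with $\mathcal F$.

The *faces* are the unit squares of the full lattice. They form another square lattice, whose graph distance we denote by $\operatorname{dist}$. A face is *inner* if its four corners belong to $Q$, and *outer* otherwise. An edge lies *inside* a set of faces if both faces that it separates belong to the set.

For a function $\psi$ on faces that vanishes on outer faces, put
$$(\operatorname{curl}\psi)_e=\psi(\text{face left of }e)-\psi(\text{face right of }e).$$
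These are exactly the flows on $Q$ with $\partial=0$. Adding an integer-valued curl commutes with rounding. Consequently,
$$\partial\lfloor w+\operatorname{curl}\psi\rfloor\ \text{ depends on $\psi$ only modulo 1}. \tag{5}$$

### B.3. Extracting random circulations

Write $W_e$, for each open edge, as a sum of $4T$ independent *blocks* with density $g_{k_0}$. Reserve $T$ blocks for each of the two adjacent faces, and $T$ blocks for the islands defined below. Let $Y_e$ be the sum of the last $T$ blocks. On closed edges put $Y_e=0$.

A *trial* for a function $\chi$ takes one unused block from each edge in the support of $\operatorname{curl}\chi$, and applies Lemma A.2 in the direction $\operatorname{curl}\chi$. It *succeeds* if its coin equals 1.

We toss all coins independently in advance. The function and the blocks of each trial will depend only on $\mathcal F$ and earlier coins. Generating the blocks of each trial from its coin therefore reproduces the law of $W$.

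**Faces.** For every inner face $f$ with four open edges, make $T$ trials for $\mathbf 1_f$. Call $f$ *free* if one succeeds. All other inner faces are *defects*, and they form the set $A_0$. A face is a defect with probability at most $e^{-cm}$. The restrictions of $A_0$ to two sets at distance at least 3 are independent.

**Islands.** Define
$$\ell_0=2^{40},\qquad\ell_{j+1}=\ell_j^{3/2},\qquad R_j=\ell_j^{5/4},\qquad b_j=\Big\lfloor\log_2\frac{R_j}{16\ell_j}\Big\rfloor\ge\frac18\log_2\ell_j .$$
A level-$j$ *island* is a nonempty set $H\subset A_j$ of diameter at most $16\ell_j$ whose distance from $A_j\setminus H$ exceeds $\ell_{j+1}$. Distinct islands of one level are thus more than $\ell_{j+1}$ apart.

The *center* $z_H$ of an island is its lexicographically first face. Its *disc* is $\operatorname{Ball}(z_H,R_j)$, which contains $H$. The island is *interior* if its disc has no outer face.

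Attach $Tb_j$ fair coins to each pair $(z,j)$. The island $H$ is *removed* if one of the coins of $(z_H,j)$ equals 1. Let $A_{j+1}$ be $A_j$ without the removed islands. Two adjacent defects are always removed together, in the same island.

For interior islands these coins will belong to actual trials, which must avoid the blocks used at lower levels. Let $d_j$ be the path pseudometric on faces in which crossing an edge inside any disc of level below $j$ costs 0, and every other step costs 1.

**Lemma B.2.** *For all faces $f,f'$, we have $\operatorname{dist}(f,f')\le2d_j(f,f')+\ell_j$.*

*Proof.* We prove by induction that $\operatorname{dist}\le\kappa_jd_j+\ell_j$, where $\kappa_j=\prod_{i<j}(1+8\ell_i^{-1/4})\le2$. The case $j=0$ is clear.

By the hypothesis for $j$, distinct level-$j$ discs are at $d_j$-distance at least $(\ell_{j+1}-2R_j-\ell_j)/2\ge\ell_{j+1}/4$. Follow a $d_{j+1}$-shortest path from $f$ to $f'$. Whenever it meets a level-$j$ disc, jump to its last visit to that disc, using at most $2R_j$ steps.

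The portions that remain have the same cost under $d_j$ and $d_{j+1}$. Each portion between two jumps costs at least $\ell_{j+1}/4$. There are therefore at most $1+4d_{j+1}(f,f')/\ell_{j+1}$ jumps, and
$$d_j(f,f')\le(1+8\ell_j^{-1/4})\,d_{j+1}(f,f')+2R_j .$$
Since $4R_j+\ell_j\le\ell_{j+1}$, the claim follows for $j+1$. ∎

Let $H$ be an interior island of level $j$. For each $s=16\ell_j2^i$ with $0\le i<b_j$, define
$$\chi(f)=\Big(1-\frac4s\,d_j\big(f,\operatorname{Ball}(z_H,s)\big)\Big)_+ .$$
These functions have three properties.

1. We have $\chi=1$ on $\operatorname{Ball}(z_H,s)\supset H$. By Lemma B.2, $\chi(f)>0$ implies $\operatorname{dist}(f,z_H)\le3s/2+\ell_j\le2s-1$. Hence $\operatorname{curl}\chi$ is supported on edges inside $\operatorname{Ball}(z_H,2s)$ but not inside $\operatorname{Ball}(z_H,s)$. These supports are disjoint for different $s$, and they lie inside the disc of $H$. Also, $\chi$ vanishes on outer faces and on $A_j\setminus H$.

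2. The support has at most $16s^2$ edges, and $|\operatorname{curl}\chi|\le4/s$. Thus $\|\operatorname{curl}\chi\|_2\le16$.

3. The function $\chi$ is constant on each disc of lower level, so its curl avoids all edges used by earlier islands. Its curl also avoids closed edges. Indeed, a closed edge inside the disc of $H$ separates two defects. Either both were removed earlier in one island, or both belong to $H$.

We may therefore make $T$ trials for each of these $b_j$ functions, with fresh blocks and the coins of $(z_H,j)$. If $H$ is removed, let $\chi_H$ be the function of its first successful trial.

Keep the uniform variable $t$ from the first successful trial of each free face and each removed interior island. Collect all other terms, apart from $Y$, in a flow $W'$. Then
$$W=W'+Y+\operatorname{curl}\Psi,\qquad \Psi=\sum_{f\text{ free}}t_f\mathbf 1_f+\sum_{H\text{ removed, interior}}t_H\chi_H. \tag{6}$$
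Let $\mathcal G$ be generated by $\mathcal F$, the coins and $W'$. Given $\mathcal G$, the variables $t_f,t_H$ are uniform, the $Y_e$ on open edges have density $g_{Tk_0}$, and all of these are independent.

**Lemma B.3.** *The function $\Psi$ is constant on each removed island. It vanishes on outer faces and on removed islands that are not interior. Given $\mathcal G$, its values modulo 1 on the free faces and the removed interior islands are independent and uniform.*

*Proof.* Consider a term $\chi_H$ of level $j$. It equals 1 on $H$, and it vanishes on every other island removed at level $j$ or later. It is constant on the disc of each island removed earlier. That constant is 0 if the disc contains an outer face. This proves the first two claims.

Now list the removed interior islands by decreasing level, followed by the free faces. On each item, $\Psi$ equals that item's own uniform variable plus a linear combination of those earlier in the list. This proves the last claim. ∎

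### B.4. Defects are removed quickly

**Lemma B.4.** *There is $\nu\ge cm$ such that $P(f\in A_j)\le\ell_j^{-\nu}$ for all $f$ and $j$.*

*Proof.* The event $\{f\in A_j\}$ is determined by $A_0$ and the coins of levels below $j$ within distance $2\ell_j$ of $f$. This follows by induction, because one step looks a distance $16\ell_j+\ell_{j+1}$ further and $18\ell_j\le\ell_{j+1}$. These events are therefore independent for two faces more than $8\ell_j$ apart.

Suppose $f\in A_{j+1}$. If $f$ belongs to a level-$j$ island, then all $Tb_j$ coins of that island were 0. Otherwise $A_j\cap\operatorname{Ball}(f,8\ell_j)$ is not an island, so some $f'\in A_j$ satisfies $8\ell_j<\operatorname{dist}(f,f')\le2\ell_{j+1}$. With $a_j=\max_fP(f\in A_j)$, this gives
$$a_{j+1}\le\ell_j^{-T/8}a_j+25\ell_j^3a_j^2 .$$
Choose $\nu$ proportional to $m$ with $a_0\le\ell_0^{-\nu}$ and $\nu\le T/8$. Since $m$ is large, $\nu\ge8$. If $a_j\le\ell_j^{-\nu}$, then each term on the right is at most $\frac12\ell_j^{-3\nu/2}$. ∎

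In particular, every defect is eventually removed, almost surely. Put $R(f)=R_j$ if $f$ is removed at level $j$, and $R(f)=0$ if $f$ is not a defect. Then
$$\mathrm ER(f)^2\le\mathrm ER(f)^3\le\sum_j\ell_j^{4-\nu}\le e^{-cm}. \tag{7}$$

### B.5. A current of logarithmic energy

For an edge or a face, let $\omega$ be one plus the Euclidean distance from its midpoint to $\{u,v\}$. Over the edges or the inner faces of $Q$,
$$\sum\omega^{-2}\le C\log(2+r),\qquad\sum\omega^{-3}\le C. \tag{8}$$

Choose a uniform vertex $z$ of $Q$. Join $u$ to $z$, and $z$ to $v$, by monotone lattice paths that stay within distance 1 of the straight segments. Let $I^0$ be the expected flow along this route. An edge at distance $t\ge4$ from $u$ is used by the first path only if $z$ lies in a sector of angle $O(1/t)$ at $u$. This has probability $O(1/t)$, and the same holds at $v$. Hence
$$\partial I^0=\partial\gamma,\qquad|I^0_e|\le C/\omega(e).$$
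We can therefore write $\gamma-I^0=\operatorname{curl}\theta^0$.

Next we adjust $\theta^0$ to fit the islands. Give each removed island an *anchor*: its center if it is interior, and an outer face of its disc otherwise. Join each defect $f$ to its anchor by a path of at most $2R(f)$ steps. Since $\gamma$ is integer-valued,
$$\theta^0(\text{anchor})-\theta^0(f)\equiv\zeta(f)\pmod 1,$$
where $\zeta(f)$ is a signed sum of $I^0$ over the edges that the path crosses. Put $\zeta=0$ away from the defects, and define
$$\theta=\theta^0+\zeta,\qquad I=\gamma-\operatorname{curl}\theta=I^0-\operatorname{curl}\zeta .$$
Modulo 1, the function $\theta$ is constant on each removed island, and it is zero on those that are not interior. It is $\mathcal G$-measurable. Lemma B.3 therefore gives
$$\Psi+\theta\ \text{ and }\ \Psi\ \text{ have the same law modulo 1, given }\mathcal G. \tag{9}$$

For a small constant $\eta$, let $\mathcal E\in\mathcal G$ be the event that
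$$\sum_f\Big(\frac{R(f)}{\omega(f)}\Big)^3\le\eta^3\quad\text{and}\quad\sum_f\Big(\frac{R(f)}{\omega(f)}\Big)^2\le\log(2+r).$$
By (7), (8) and Markov's inequality, $P(\mathcal E^c)\le Ce^{-cm}$, uniformly in $r$.

On $\mathcal E$ we have $R(f)\le\eta\,\omega(f)$ for every $f$. The path from $f$ to its anchor thus stays where $\omega\ge\omega(f)/2$, so $|\zeta(f)|\le CR(f)/\omega(f)$. It follows that
$$\|I\|_2^2\le C\log(2+r),\qquad\|I\|_3\le C. \tag{10}$$

We claim that, on $\mathcal E$, the current $I$ vanishes on every closed edge $e$ of $Q$. Such an edge separates either two defects, which are removed in the same island, or a defect and an outer face. In the second case the island of the defect is not interior. In both cases $(\operatorname{curl}\theta)_e$ is an integer, and hence so is $I_e$. A defect $f$ adjacent to $e$ has $\omega(f)\ge1/\eta$, so $|I_e|\le C\eta$. This is less than 1 for small $\eta$, which proves the claim.

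*Proof of Proposition B.1.* Condition on $\mathcal G$ and assume $\mathcal E$. By (6),
$$W+\gamma=W'+(Y+I)+\operatorname{curl}(\Psi+\theta).$$
By (5) and (9), the two laws in (4) arise by applying the same randomized map,
$$y\mapsto\partial\lfloor W'+y+\operatorname{curl}\Psi\rfloor,$$
to $Y$ and to $Y+I$. The shift $I$ is supported on open edges and satisfies (10). Apply Lemma A.3 with $Tk_0\ge cm$ in place of $k$, and $\delta/2$ in place of $\delta$. Finally, average over $\mathcal G$, whose law is the same under both hypotheses, and use $P(\mathcal E^c)\le\delta/2$. ∎

### B.6. The position of the target within its cell

Let $|x-x'|\le\alpha$. For a cell $u$, let $r_u$ be its $\ell^\infty$ distance from the cell of $x$, and put $w_u=\int_up_x$. By (1), $p_x\le M_u:=Ce^{-r_u/K}$ on $u$. Let $\Lambda_u$ be the average of $p_x$ over the hidden points in $u$, or 0 if there are none. Define $r_v',w_v',M_v',\Lambda_v'$ in the same way for $x'$.

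Under $\bar P_u$, the target is exchangeable with the other hidden points of $u$. Hence, for every event $E$,
$$P_x(E)=\sum_u\int_E\Lambda_u\,d\bar P_u,\qquad P_{x'}(E)=\sum_v\int_E\Lambda'_v\,d\bar P_v. \tag{11}$$

Put $\tau=C\sqrt{\log(1/\delta)/m}$, which is as small as we wish if $c$ is small. Each cell has at least $cm$ hidden points except with exponentially small probability. Hoeffding's inequality therefore gives, for all $u$ and $v$,
$$\bar P_u(\Lambda_u>w_u+\tau M_u)\le\delta,\qquad\bar P_u(\Lambda_v'<w_v'-\tau M_v')\le\delta. \tag{12}$$

The function $\varepsilon(\cdot)$ is increasing and $C\tau$-Lipschitz. With $\varepsilon_0=\varepsilon(\alpha+1)$, we have
$$\varepsilon_{uv}:=\varepsilon(\|u-v\|_\infty)\le\varepsilon_0+C\tau(r_u+r_v').$$
Let $E_v=E\cap\{\Lambda_v'\ge w_v'-\tau M_v'\}$. By (12) and Proposition B.1,
$$\bar P_u(E)-2\delta\le e^{\varepsilon_{uv}}\bar P_v(E_v).$$
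Multiply by $(w_v'-\tau M_v')_+e^{-\varepsilon_{uv}}$ and sum over $v$. By (11), the right side becomes at most $P_{x'}(E)$. The exponential decay of $M_v'$ gives $\sum_v(w_v'-\tau M_v')_+e^{-C\tau r_v'}\ge1-C'\tau$. Thus
$$\bar P_u(E)\le\frac{e^{\varepsilon_0+C\tau r_u}}{1-C'\tau}P_{x'}(E)+2\delta .$$
Using (11) and (12) once more,
$$P_x(E)\le\sum_u\big[(w_u+\tau M_u)\bar P_u(E)+M_u\delta\big]\le e^{\varepsilon_0+C''\tau}P_{x'}(E)+C''\delta .$$
The same holds with $x$ and $x'$ exchanged. Since $\tau\le C\varepsilon_0$, replacing $\delta$ by $\delta/C''$ and decreasing $c$ proves the theorem. ∎

## C. Proof of Theorem 3.5

Let $|x-x'|=\alpha$, and let $Z$ denote a standard Gaussian vector in the plane.

### C.1. The sparse phase

For the lower bound we follow a chain of reassigned labels, as in Peres and Sly (2014). Fix $D_0$ and take a maximal coupling of the two released patterns. Lift it to labelled families $(X_z)_{z\in D_0\cup\{x\}}$ and $(X'_z)_{z\in D_0\cup\{x'\}}$.

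On the event that the patterns agree, set $z_0=x$ and define $z_{i+1}$ by $X'_{z_{i+1}}=X_{z_i}$. The successor map is injective and never takes the value $x$. Hence the $z_i$ are distinct, and the chain either ends at $x'$ or is infinite.

For fixed distinct $z_0,\dots,z_n$, the vectors $(X_{z_i})_{i<n}$ and $(X'_{z_{i+1}})_{i<n}$ have product Gaussian densities, say $G$ and $G'$. Under any coupling, they agree with probability at most
$$\int\min(G,G')\le\int\sqrt{GG'}=\prod_{i<n}e^{-|z_{i+1}-z_i|^2/8}.$$
Put $\vartheta=8\pi m<1$, and average over $D_0$ using Mecke's formula. A chain with at least $n$ steps has probability at most $\vartheta^n+\vartheta^{n-1}$, where the second term covers $z_n=x'$. Infinite chains thus have probability zero. Summing over the finite chains gives
$$1-\mathrm{TV}(P_x,P_{x'})\le\sum_{n\ge1}\frac{\vartheta^{n-1}}ne^{-\alpha^2/(8n)}\le C_m\exp\Big(-\frac\alpha2\sqrt{\log(1/\vartheta)}\Big).$$
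The last step bounds $\vartheta^{n/2}e^{-\alpha^2/(8n)}$ by the arithmetic–geometric mean inequality. Some event $E$ therefore has $P_x(E^c)+P_{x'}(E)\le C_me^{-c_m\alpha}$. For $\delta\le1/2$, this forces $\epsilon^*\ge c_m\alpha-C_m'$.

For the upper bound, take any $x,x'$ with $|x-x'|\le\alpha$, where $\alpha\ge1$. Consider the rectangle of width 1 whose axis is $[x,x']$. List its background points in the order of their projections on the axis, and add the endpoints to obtain $x=z_0,\dots,z_n=x'$. Moving each $z_i$ to $z_{i+1}$ turns $D_0\cup\{x\}$ into $D_0\cup\{x'\}$.

With this labelling, the outputs are Gaussian vectors whose means are at squared distance $\mu^2=\sum|z_{i+1}-z_i|^2$. The squared gaps along the axis have expected sum at most $\iint_{[0,\alpha]^2}e^{-m|s-t|}\,ds\,dt\le2\alpha/m$. The transverse parts contribute at most $m\alpha+1$. Hence $\mu^2\le C_m\alpha/\delta$, except with probability $\delta/2$. The Gaussian privacy loss exceeds $\mu^2/2+\mu\sqrt{2\log(2/\delta)}$ with probability at most $\delta/2$. This gives $\epsilon^*=O(\alpha)$ and proves (i).

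### C.2. The dense phase

The background is an $(m/2)$-crowd, so Theorem 3.4 gives the upper bound.

For the lower bound we use a linear statistic, as in Holroyd and Soo (2013). Put $L=\log\alpha$ and $\phi(s)=(L-\log_+|s-x|)_+$. This function is 1-Lipschitz and compactly supported, with
$$\phi(x)=L,\qquad\phi(x')=0,\qquad\int|\nabla\phi|^2=2\pi L.$$
Let $\Phi$ be the sum of $\phi$ over the released points minus its sum over $D_0$. Let $\Phi_0$ be the part of $\Phi$ due to the background.

By Campbell's formula and the symmetry $(s,Z)\mapsto(s+Z,-Z)$, for $|\beta|\le1$,
$$\log\mathrm Ee^{\beta\Phi_0}=m\int\mathrm E\big[\cosh\big(\beta(\phi(s+Z)-\phi(s))\big)-1\big]ds\le C_2\beta^2mL,$$
where $C_2\ge1$ is absolute. Here we used $|\phi(s+Z)-\phi(s)|\le|Z|$ and $\int(\phi(s+Z)-\phi(s))^2ds\le2\pi L|Z|^2$.

Now place $j\le m$ targets together at $x$, or together at $x'$. A target at $x$ contributes at least $L-|Z|$ to $\Phi$, and a target at $x'$ contributes at most $|Z|$. Apply Markov's inequality with $\beta=\pm j/(8C_2m)$. If $\alpha_0$ is large, both error probabilities of the test $\{\Phi>jL/2\}$ are at most $e^{-cj^2\rho}$.

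Let $\epsilon>\epsilon^*(\alpha,\delta)$. Suppose first that $\rho\ge\max\{\log(1/\delta),2\log m\}$. With $j=1$ we get $1-e^{-c\rho}\le e^{\epsilon-c\rho}+1/2$. For large $m_0$ this gives $\epsilon\ge c\rho/2$, which is the required bound in this case.

Otherwise, the hypotheses imply $\delta\le m^{-2}$ and $\rho<\log(1/\delta)$. Adding known points is post-processing, so we may move the $j$ targets one at a time. This gives
$$1-e^{-cj^2\rho}\le e^{j\epsilon}\big(e^{-cj^2\rho}+j\delta\big).$$
Take $j=\lceil\sqrt{\log(1/\delta)/\rho}\,\rceil$. Since $\delta\ge e^{-cm}$, we have $j\le m$, and hence $j\delta\le\sqrt\delta$. It follows that $1/2\le2e^{j\epsilon}\delta^{c'}$ for an absolute $c'>0$. For large $m_0$, we obtain $\epsilon\ge c''\sqrt{\rho\log(1/\delta)}$. This term dominates $\rho$ in the present case, which proves (ii). ∎

## D. Proof of Corollary 3.7

Let $D$ and $D'$ be $\alpha$-neighbors. Since $|m(D)-m(D')|\le1$, their probabilities of passing the test differ by a factor of at most $e^{\epsilon/2}$. The same holds for failing, and after a failure both inputs have the same output law.

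If $m(D)<m+1$, then $D$ passes with probability at most $\delta/2$. Hence, for every event $E$,
$$P(\mathcal M_{\rm Test}(D)\in E)\le e^{\epsilon/2}P(\mathcal M_{\rm Test}(D')\in E)+\delta/2 .$$

If $m(D)\ge m+1$, the points common to $D$ and $D'$ form an $m$-crowd. By Theorem 3.4 and the assumption on $m$, the laws of $\mathcal M_{\rm Disp}(D)$ and $\mathcal M_{\rm Disp}(D')$ satisfy $\approx_{\epsilon/2,\delta}$. Adding the contributions of the two test outcomes gives
$$P(\mathcal M_{\rm Test}(D)\in E)\le e^{\epsilon}P(\mathcal M_{\rm Test}(D')\in E)+\delta .$$
Exchanging $D$ and $D'$ completes the proof. ∎
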